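\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\htop}{h_{top}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\VC}{VC}

\begin{document}

\title{VC Dimension of Recurrent Neural Networks via Topological Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network that reuses its weights for $k$ steps can have VC dimension proportional to $k$. We identify the constant of proportionality. Consider the interval maps computed by a network with analytic units, with any architecture and any box of weights. We prove that the fat-shattering dimension of the first $k$ iterates, observed through Lipschitz readouts, grows at a rate that tends to exactly $dh$ as the margin tends to zero. Here $d$ is the number of independent parameters and $h$ is the largest topological entropy in the family. For smooth recurrent networks with $p$ parameters, in any dimension and with inputs, we prove that $p$ input sequences already determine the growth rate of the packing numbers. With a trainable initial state, the fat-shattering dimension is sublinear in $k$ at every margin if and only if the entropy is zero. Finally, the $k$-th iterates of ReLU networks on the interval with $W$ unrestricted weights and entropy at most $H$ have VC dimension at most $WHk+o(k)$, which is sharp up to an absolute constant.
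\end{abstract}

\maketitle

\section{Introduction}

Many models in machine learning apply one trainable map again and again. Recurrent networks, looped networks and unrolled optimization algorithms are examples. Iteration is a source of expressive power, since the iterates of a small network can oscillate more than any shallow network of moderate size \cite{Tel16,CNPW19}. It also has a statistical price. This price is measured by the VC dimension and by its version with a margin, the fat-shattering dimension, which govern the number of samples needed for learning \cite{AB99}.

The known bounds on this price use either the architecture or a Lipschitz constant. For recurrent networks with $W$ weights run for $k$ steps, Koiran and Sontag \cite{KS98} proved a lower bound of order $Wk$. Their upper bounds have order $W^2k$ for piecewise polynomial units and $W^4k^2$ for the sigmoid. The methods of \cite{GJ95,BHLM19} improve the dependence on the architecture for ReLU units, and related questions have been studied for autoregressive models \cite{JVB25,DMM26}. With a margin, a covering of the parameter space gives $O(Wk\log\Lambda)$ when one step is $\Lambda$-Lipschitz, and this improves for contractive networks \cite{CLZ20}. These bounds do not distinguish a chaotic network from one that merely has an unstable fixed point.

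Bu, Zhang and Luo \cite{BZL20} proposed topological entropy as a measure of expressivity. They bounded the entropy of a ReLU network on the interval by $O(l\log m)$, for depth $l$ and width $m$, and asked how entropy is related to VC dimension. Qualitative relations are known for one fixed map. Positive entropy is equivalent to the shattering of a set of times of positive density \cite{GW95,HY06,KL07}. Sanford and Chatziafratis \cite{SC22} showed that the VC dimension of the iterates of a unimodal map changes from finite to infinite between the doubling and chaotic regimes. In learning, however, the map is the unknown. One then has to control the orbits of arbitrarily many inputs at once as the weights vary, whereas entropy counts single orbits with the weights held fixed.

In this work, we answer the question for networks with trainable weights. On the interval, the answer is
\[
\text{dimension}\ \approx\ \text{parameters}\times\text{entropy}\times\text{number of steps}.
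\]
For analytic units we prove this with constant exactly one, for every architecture. For ReLU units we prove it up to an absolute constant, for the ordinary VC dimension and with no bound on the weights. For smooth networks in higher dimensions, we identify the entropy that replaces the product of the first two factors.

The upper bound for smooth networks combines Yomdin's reparametrization method \cite{Yom87,Gro87} with a counting argument from real algebraic geometry. The matching lower bound combines horseshoes with topological dimension theory, and it needs no hyperbolicity or transversality assumption.

\section{Preliminaries}

Throughout, $I=[0,1]$ and logarithms are to base $2$. We write $|\cdot|$ for the maximum norm and measure derivatives in the associated operator norms. Further results that we quote are stated in Appendix \ref{app}.

\subsection{Background about dynamical systems}

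A set of sequences $(x_t)_{t\ge0}$ is \emph{$(k,\eps)$-separated} if any two of them differ by more than $\eps$ at some time $t<k$.

\begin{Def}[\cite{Bow71}]
Let $f$ be a continuous self-map of a cube, and let $s(k,\eps)$ be the largest size of a $(k,\eps)$-separated set of orbits. The topological entropy of $f$ is
\[
\htop(f)=\lim_{\eps\to0}\limsup_{k\to\infty}\frac1k\log s(k,\eps).
\]
\end{Def}

We use two descriptions of the entropy of an interval map. Let $c(f)$ be the least number of intervals that cover $I$ and on which $f$ is monotone, not necessarily strictly.

\begin{lem}[\cite{MS80,ALM00}]\label{lem:laps}
If $f:I\to I$ is continuous and $c(f)<\infty$, then $\htop(f)=\lim_k\frac1k\log c(f^k)$.
\end{lem}

\begin{lem}[\cite{Mis79,ALM00}]\label{lem:horse}
Let $f:I\to I$ be continuous and $0<h'<\htop(f)$. For arbitrarily large $q$, some closed interval can be subdivided into at least $2^{qh'}$ closed subintervals, each of whose images under $f^q$ contains the whole interval.
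\end{lem}

\subsection{Recurrent networks and their entropy}

Let $\Theta=[0,1]^p$ be the parameter space and $X=[0,1]^n$ the state space. Other boxes reduce to these by rescaling.

\begin{Def}
A \emph{smooth recurrent network} consists of a set $U$ and $C^\infty$ maps $e_a:\Theta\to X$ and $F_a:\Theta\times X\to X$, for $a\in U$, whose derivatives of each order are bounded uniformly in $a$. An \emph{input} is a sequence $u=(u_0,u_1,\dots)$ in $U$. It produces the states
\[
x_0(\theta,u)=e_{u_0}(\theta),\qquad x_t(\theta,u)=F_{u_t}\bigl(\theta,x_{t-1}(\theta,u)\bigr).
\]
The network has a \emph{trainable initial state} if $\theta=(\theta',x)$ with $x\in X$, each $e_a$ sends $\theta$ to $x$, and each $F_a$ depends on $\theta$ only through $\theta'$.
\end{Def}

This includes tanh, GRU and LSTM cells with bounded weights and inputs. For fixed $\theta$ and $u$, let $s(\theta,u,k,\eps)$ be the largest size of a $(k,\eps)$-separated set of orbits, with arbitrary starting points in $X$. The \emph{entropy of the network} is
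\[
h=\sup_{\theta}\,\lim_{\eps\to0}\limsup_{k\to\infty}\frac1k\log\sup_u s(\theta,u,k,\eps).
\]

An \emph{analytic family} is a family of maps $f_\theta:I\to I$ such that $f_\theta(x)$ is real analytic on a neighborhood of $\Theta\times I$. Any feedforward network with tanh, sigmoid, GELU, SiLU or softplus units and values in $I$ gives one. We regard it as a recurrent network whose input is the starting point: $U=I$, $e_a(\theta)=a$ and $F_a(\theta,x)=f_\theta(x)$. Then $h=\sup_\theta\htop(f_\theta)$. The number of independent parameters is
\[
d=\max_{\theta\in\Theta}\ \dim\operatorname{span}\Bigl\{\frac{\partial f_\theta}{\partial\theta_1},\dots,\frac{\partial f_\theta}{\partial\theta_p}\Bigr\}\le p,
\]
where the span is taken in the space of functions on $I$.

\subsection{VC dimension and packing numbers}

The VC dimension of a class of binary functions is the largest size of a set on which the class realizes every labelling. We also need the version with a margin.

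\begin{Def}
A \emph{query} is a triple $(u,t,\rho)$ consisting of an input, a time and a $1$-Lipschitz readout $\rho:X\to\R$. Queries $(u^i,t_i,\rho_i)$, $i\le N$, are \emph{$\gamma$-shattered} if for every $\sigma\in\{\pm1\}^N$ there is $\theta\in\Theta$ with
\[
\sigma_i\,\rho_i\bigl(x_{t_i}(\theta,u^i)\bigr)\ge\gamma\qquad\text{for all }i.
\]
The \emph{fat-shattering dimension} $V_\gamma(k)$ is the largest number of $\gamma$-shattered queries with times $t_i<k$. We write $V^0_\gamma(k)\le V_\gamma(k)$ when each readout is required to be a coordinate minus a constant.
\end{Def}

\begin{Def}
The \emph{packing number} $S_N(k,\eps)$ is the maximum, over inputs $u^1,\dots,u^N$, of the number of parameters $\theta$ whose joint orbits $\bigl(x_t(\theta,u^1),\dots,x_t(\theta,u^N)\bigr)_{t\ge0}$ are $(k,\eps)$-separated. The \emph{entropy of $N$ copies} is
\[
H_N=\lim_{\eps\to0}\limsup_{k\to\infty}\frac1k\log S_N(k,\eps).
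\]
\end{Def}

Clearly $H_1\le H_2\le\cdots$. If $N$ queries with times less than $k$ are $\gamma$-shattered, then
\begin{equation}\label{eq:shatter}
2^N\le S_N(k,\gamma).
\end{equation}

\section{Informal statement of the main results}

The first result is an exact formula for networks on the interval.

\begin{thm}[Informal version of Theorem \ref{thm:exact}]
For every analytic family, $V_\gamma(k)\approx d\,h\,k$ for small $\gamma$ and large $k$.
\end{thm}

The upper bound comes from the second result, which holds in every dimension. It says that inputs beyond the first $p$ cost only a polynomial factor.

\begin{thm}[Informal version of Theorem \ref{thm:smooth}]
For every smooth recurrent network with $p$ parameters,
\[
S_N(k,\eps)\le N^p\,2^{kH_p+o(k)},\qquad V_\gamma(k)\le kH_p+o(k)\le p\,h\,k+o(k).
\]
With a trainable initial state, $V_\gamma(k)=o(k)$ for all $\gamma$ exactly when $h=0$.
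\end{thm}

The third result concerns the ReLU networks of \cite{BZL20}. It needs no margin and no choice of readout.

\begin{thm}[Informal version of Theorem \ref{thm:relu}]
Among the ReLU networks on $I$ of depth $l$ and width $m$, with $W$ weights, consider those of entropy at most $H$, where $0<H\le l\log m$. For large $k$, their $k$-th iterates have VC dimension of order $WHk$.
\end{thm}

\section{Connection between topological entropy and the capacity of smooth recurrent networks}

Fix a smooth recurrent network. In this section, constants $C$ never depend on $k$ or on the inputs. We first compare $H_N$ with $h$, by the argument of \cite[Theorem 17]{Bow71}.

\begin{lem}\label{lem:compare}
We have $H_N\le NH_1\le Nh$. With a trainable initial state, $H_1=h$.
\end{lem}

\begin{proof}
Every orbit is $\eps$-close, for $t<k$, to a member of a maximal $(k,\eps)$-separated set. Hence $S_N(k,2\eps)\le S_1(k,\eps)^N$, and $H_N\le NH_1$.

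Fix $\eps,\eta>0$. For each $\theta$, choose $q$ with $\sup_us(\theta,u,q,\eps)\le2^{q(h+\eta)}$. Choose a neighborhood $O$ of $\theta$ so small that replacing $\theta$ by a point of $O$ moves every orbit of length $q$ by at most $\eps$. Fix an input, and cut time into blocks of length $q$. On each block, every orbit with parameter in $O$ is $2\eps$-close to one of $2^{q(h+\eta)}$ reference orbits. So $O$ contains at most $2^{(k+q)(h+\eta)}$ parameters with $(k,4\eps)$-separated orbits. Finitely many such neighborhoods cover $\Theta$, and therefore $H_1\le h+\eta$.

With a trainable initial state, $s(\theta,u,k,\eps)\le S_1(k,\eps)$, so $h\le H_1$.
\end{proof}

This lemma alone gives no bound on $V_\gamma(k)$, because its estimate is exponential in $N$. To do better we use smoothness. For given inputs $u^1,\dots,u^N$, put
\[
y_t(\theta)=\bigl(\theta,x_t(\theta,u^1),\dots,x_t(\theta,u^N)\bigr)\in Y=\Theta\times X^N.
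\]
Then $y_t=G_t\circ y_{t-1}$, where the maps $G_t:Y\to Y$ have uniformly bounded derivatives. Fix $\Lambda\ge2$ with $\|DG_t\|\le\Lambda$ for all inputs. A composition $G$ of $b$ consecutive maps $G_t$ satisfies
\begin{equation}\label{eq:deriv}
\|DG\|\le\Lambda^b,\qquad\|D^sG\|\le C_s\Lambda^{sb}\quad(s\ge2).
\end{equation}
Indeed, by the chain rule and induction on $s$, the best bound $a_s(b)$ satisfies $a_s(b+1)\le\Lambda a_s(b)+C\Lambda^{sb}$, and $\Lambda^s\ge2\Lambda$.

Call $A\subset\Theta$ \emph{$\eps$-small} if $\diam y_t(A)\le\eps$ for all $t<k$. Take the $\eps$-neighborhoods of the members of a maximal separated set of joint orbits, and intersect the corresponding sets of parameters with a grid of mesh $\eps$. This shows that, for $\eps\le1$,
\begin{equation}\label{eq:cover}
\Theta\text{ is covered by at most }(2/\eps)^pS_N(k,\eps)\text{ sets that are $2\eps$-small.}
\end{equation}

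The next lemma controls scales that shrink with $k$. Its proof is Yomdin's induction \cite{Yom87,Gro87}, in the form used for entropy by Buzzi \cite{Buz97}.

\begin{lem}\label{lem:scales}
For every $N$ and $\eta>0$ there is $C$ such that
\[
S_N(k,\delta)\le C\delta^{-p}\,2^{k(H_N+\eta)}\qquad\text{for all }k\ge1\text{ and }0<\delta\le1.
\]
\end{lem}

\begin{proof}
Choose $r$ with $p\log\Lambda\le\eta r/4$. Let $K$ be the constant of Lemma \ref{lem:yomdin} for $C^r$ maps $[0,1]^p\to\R^{p+nN}$. Choose $q$ with $\log(Kr^p)\le\eta q/4$. By \eqref{eq:deriv}, we can then choose $\eps\le1$ such that $\eps^{s-1}\|D^sG\|\le\Lambda^q$ for $1\le s\le r$ and every composition $G$ of $q$ consecutive maps.

Let $A$ be $\eps$-small. For each $i$ with $iq<k$, we cover $A$ by the images of $C^r$ maps $\psi:[0,1]^p\to\Theta$ such that
\begin{equation}\label{eq:chart}
\|D^s(y_{iq}\circ\psi)\|\le\eps\quad(1\le s\le r),\qquad\|D(y_{jq}\circ\psi)\|\le\eps\quad(j\le i).
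\end{equation}
For $i=0$, Lemma \ref{lem:yomdin} applied to $\eps^{-1}y_0$ does this with $C$ maps.

Suppose that $\psi$ satisfies \eqref{eq:chart} and $(i+1)q<k$. Put $g=\eps^{-1}y_{(i+1)q}\circ\psi$. The chain rule writes $D^rg$ as a sum of at most $r^r$ terms. Each has norm at most $\eps^{s-1}\|D^sG\|\le\Lambda^q$ for some $s$. Apply Lemma \ref{lem:yomdin} to $g$ and $B=\eps^{-1}y_{(i+1)q}(A)$. It gives at most $Kr^p\Lambda^{qp/r}\le2^{\eta q/2}$ maps $\psi'$. The compositions $\psi\circ\psi'$ cover the part of $A$ covered by $\psi$. They satisfy \eqref{eq:chart} for $i+1$, since each $\psi'$ is $1$-Lipschitz.

In the end, $A$ is covered by at most $C2^{\eta k/2}$ maps $\psi$ for which every $y_t\circ\psi$ with $t<k$ is $\Lambda^q$-Lipschitz. The image of such a map contains at most $C\delta^{-p}$ parameters with $(k,\delta)$-separated orbits. By \eqref{eq:cover}, we need only $C2^{k(H_N+\eta/2)}$ sets $A$ to cover $\Theta$.
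\end{proof}

Next we describe the orbit of one input by polynomials whose degree does not grow with $k$. The idea is to cut time into a bounded number of long blocks, and to work at a scale where each block is close to its Taylor polynomial.

\begin{lem}\label{lem:cells}
Let $0<\eta\le1$ and $\delta=2^{-\eta k}$. There is $D$ such that the following holds for all large $k$ and every single input $u$. There is a finite collection of lists of polynomials on $\R^p$, each list having at most $D$ members of degree at most $D$. Attach to each member $Q$ of each list an arbitrary number $\kappa_Q\in[2\delta,3\delta]$, and define the \emph{cell} of a list to be
\[
\{\theta\in\Theta:\ Q(\theta)\le\kappa_Q\text{ for all $Q$ in the list}\}.
\]
Then:
\begin{enumerate}
\item[(a)] the cells cover $\Theta$;
\item[(b)] each cell is $8\sqrt\delta$-small;
\item[(c)] a $2\delta$-small set meets the cells of at most $D$ lists.
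\end{enumerate}
\end{lem}

\begin{proof}
Put $b=\lfloor\eta k/(2\log\Lambda)\rfloor$ and $R=\lceil k/b\rceil$. Then $\Lambda^b\le\delta^{-1/2}$, and $R$ is bounded as $k\to\infty$. Fix an integer $r\ge4+2\eta^{-1}\log\Lambda$, so that $\Lambda^k\delta^{r/2}\le\delta^2$. Let $\mathcal G$ be a maximal $\delta$-separated subset of $Y=\Theta\times X$.

There will be one list for each word $(c_0,\dots,c_{R-1})\in\mathcal G^R$. Let $P_0$ be the Taylor polynomial of degree $r-1$ of $y_0$ at the $\Theta$-component of $c_0$. Let $T_i$ be the Taylor polynomial of degree $r-1$ of $G_{(i+1)b}\circ\dots\circ G_{ib+1}$ at $c_i$, and put $P_{i+1}=T_i\circ P_i$. The list consists of the coordinates of $\pm(P_i-c_i)$ for $i<R$. Its length and its degrees are bounded.

We claim that, for large $k$ and $\theta\in\Theta$,
\begin{equation}\label{eq:shadow}
\begin{gathered}
\text{if }\min\bigl(|P_i(\theta)-c_i|,\,|y_{ib}(\theta)-c_i|\bigr)\le3\delta\text{ for all }i<R,\\
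\text{then }\Delta_i:=|P_i(\theta)-y_{ib}(\theta)|\le\delta\text{ for all }i<R.
\end{gathered}
\end{equation}
Both $P_0(\theta)$ and $y_0(\theta)$ have $\Theta$-component $\theta$. So $\theta$ is within $3\delta$ of the center of the first expansion, and $\Delta_0\le C\delta^r$. Suppose that $\Delta_i\le\delta$. Then both $P_i(\theta)$ and $y_{ib}(\theta)$ lie in the ball of radius $4\delta$ around $c_i$. By \eqref{eq:deriv}, on this ball
\[
\|DT_i\|\le\Lambda^b+C\Lambda^b\sum_{s=2}^{r-1}(4\delta\Lambda^b)^{s-1}\le2\Lambda^b.
\]
The Taylor remainder at $y_{ib}(\theta)$ is at most $C(4\delta\Lambda^b)^r\le C\delta^{r/2}$. Hence
\[
\Delta_{i+1}\le2\Lambda^b\Delta_i+C\delta^{r/2}.
\]
Since $R$ is bounded and $(R-1)b<k$, this recursion gives $\Delta_{i+1}\le C\Lambda^k\delta^{r/2}\le C\delta^2\le\delta$ for $i+1<R$. The claim follows by induction.

For (a), given $\theta$, choose each $c_i$ within $\delta$ of $y_{ib}(\theta)$. By \eqref{eq:shadow}, $|P_i(\theta)-c_i|\le2\delta$, so $\theta$ lies in the cell of this word.

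Conversely, if $\theta$ lies in the cell of a word, then \eqref{eq:shadow} gives $|y_{ib}(\theta)-c_i|\le4\delta$ for all $i$. So on a cell each $y_t$ with $t<k$ varies by at most $8\delta\Lambda^b\le8\sqrt\delta$, which is (b). If the cell meets a given $2\delta$-small set, then each $c_i$ is confined to a given ball of radius $6\delta$. This leaves boundedly many words, which is (c).
\end{proof}

We can now prove the main result of this section. The passage to $p$ inputs uses the general position argument of Pollack and Roy \cite{PR93}.

\begin{thm}\label{thm:smooth}
Consider a smooth recurrent network with $p$ parameters.
\begin{enumerate}
\item[(i)] For all $\eps,\eta>0$ there is $k_0$ such that
\[
S_N(k,\eps)\le N^p\,2^{k(H_p+\eta)}\qquad\text{for all }k\ge k_0\text{ and }N\ge1.
\]
In particular, $H_N=H_p$ for all $N\ge p$.
\item[(ii)] For every $\gamma>0$, we have $\limsup_kV_\gamma(k)/k\le H_p\le pH_1\le ph$.
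\item[(iii)] If $H_1>0$, then $\limsup_kV^0_\gamma(k)/k>0$ for some $\gamma>0$.
\end{enumerate}
Thus $V_\gamma(k)=o(k)$ for all $\gamma>0$ if and only if $H_1=0$, and the same holds for $V^0_\gamma$. With a trainable initial state, this condition is $h=0$.
\end{thm}

\begin{proof}
(i) Let $\eta\le1$ and $\delta=2^{-\eta k}$. Given $N$ inputs, apply Lemma \ref{lem:cells} to each of them. By a \emph{constraint} we mean one of the inequalities $Q\le\kappa_Q$ or one of the $2p$ inequalities that define $\Theta$. Any $a+1$ polynomials map an $a$-dimensional face of $\Theta$ to a null set of $\R^{a+1}$. We can therefore choose the finitely many numbers $\kappa_Q$ so that at most $p$ constraints hold with equality at any point of $\Theta$.

We build a set $Z$ of reference points as follows. Select at most $p$ of the inputs, and one cell for each of them, such that these cells have a common point. Select at most $p$ constraints among those of these cells and of $\Theta$, and turn them into equations. Put into $Z$ one point from each connected component of the solution set in $\R^p$. Do this in all possible ways.

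There are at most $CN^p$ selections of inputs. For each of them, \eqref{eq:cover} and Lemma \ref{lem:cells}(c) show that there are at most $C\delta^{-p}S_p(k,\delta)$ selections of cells. Each selection of cells contributes boundedly many points, by Lemma \ref{lem:algebraic}(a). So Lemma \ref{lem:scales} gives
\[
|Z|\le CN^p\delta^{-2p}2^{k(H_p+\eta)}=CN^p\,2^{k(H_p+(2p+1)\eta)},
\]
with $C$ independent of $N$.

Now let $\theta\in\Theta$. For each of the $N$ inputs, choose a cell that contains $\theta$, and let $E$ be the intersection of these cells. We claim that $E$ meets $Z$.

Choose $z\in E$ at which as many as possible of the constraints defining $E$ hold with equality, and let $\mathcal A$ be the set of these constraints. Let $\Gamma$ be the connected component of $z$ in the set where all constraints in $\mathcal A$ hold with equality. The set $\Gamma\cap E$ is closed. By maximality, all other constraints defining $E$ are strict at every point of $\Gamma\cap E$, so this set is also open in $\Gamma$. Hence $\Gamma\subset E$. Since $|\mathcal A|\le p$, and the cells involved in $\mathcal A$ all contain $z$, the component $\Gamma$ contains a point of $Z$. This proves the claim.

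By Lemma \ref{lem:cells}(b), the joint orbit of $\theta$ is therefore $8\sqrt\delta$-close, for $t<k$, to that of a point of $Z\cap\Theta$. Once $16\sqrt\delta\le\eps$, a $(k,\eps)$-separated set has at most $|Z|$ elements. As $\eta$ is arbitrary, (i) follows.

(ii) If $N$ queries are $\gamma$-shattered, then \eqref{eq:shatter} and (i) give $N\le p\log N+k(H_p+\eta)$ for large $k$. Hence $N\le k(H_p+\eta)+O(\log k)$. The other inequalities are Lemma \ref{lem:compare}.

(iii) There are $\eps,c>0$ such that, for infinitely many $k$, some input has $2^{ck}$ orbits that are $(k,\eps)$-separated. Regard them as vectors in $[0,1]^M$, where $M=nk$, and use the $L^2$ norm of the uniform probability measure on the coordinates.

A vector in a ball of radius $t$ differs from the center by more than $\eps/3$ in at most $\beta M$ coordinates, where $\beta=9t^2/\eps^2$. Two vectors in the ball that have the same exceptional coordinates, and agree there to within $\eps$, are not separated. So the ball contains at most
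\[
\sum_{j\le\beta M}\binom Mj(1+1/\eps)^{j}
\]
of our vectors. For a small fixed $t$, this is at most $2^{ck/2}$. Hence there are $2^{ck/2}$ vectors at mutual $L^2$ distance more than $t$. Lemma \ref{lem:mv} now gives $V^0_\gamma(k)\ge c'k$, with $\gamma,c'>0$ independent of $k$.
\end{proof}

\section{The exact rate for analytic networks on the interval}

To match the upper bound, we must make $d$ orbits follow independently prescribed itineraries, by varying the weights alone. The starting points of these orbits will come from the next lemma, which is a form of N\"obeling's projection theorem.

\begin{lem}\label{lem:light}
Let $Q$ be a cube of dimension $d\ge1$, and let $\Psi=(\Psi_i)_{i\in\N}:Q\to\R^\N$ be continuous. Suppose that $\Psi$ is not constant on any connected set with more than one point. Then the image of $(\Psi_{i_1},\dots,\Psi_{i_d})$ has nonempty interior in $\R^d$ for some $i_1<\dots<i_d$.
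\end{lem}

\begin{proof}
Otherwise all these images are compact and nowhere dense. Fix $d$ indices and $d$ rational numbers. The vectors $v\in\R^\N$ for which some point of $\Psi(Q)+v$ takes those values at those indices form a closed nowhere dense set. By Baire's theorem, there is $v$ such that every point of $\Psi(Q)+v$ has at most $d-1$ rational coordinates. So $\dim\Psi(Q)\le d-1$ by Lemma \ref{lem:dim}(a). But the fibers of $\Psi$ are totally disconnected, so $\dim\Psi(Q)\ge d$ by Lemma \ref{lem:dim}(b).
\end{proof}

\begin{thm}\label{thm:exact}
Let $(f_\theta)$ be an analytic family with $d$ independent parameters, and let $h=\sup_\theta\htop(f_\theta)$. Then
\[
\lim_{\gamma\to0}\liminf_{k\to\infty}\frac{V_\gamma(k)}k=\lim_{\gamma\to0}\limsup_{k\to\infty}\frac{V_\gamma(k)}k=d\,h.
\]
Moreover, $H_N=\min(N,d)\,h$ for every $N$.
\end{thm}

\begin{proof}
If $d=0$, the family consists of one map and the statement is trivial. Assume that $d\ge1$.

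\emph{Step 1: the upper bound.} For $d=p$ this is Theorem \ref{thm:smooth}. In general, we first remove the redundant parameters. By Lemma \ref{lem:subanalytic}(a), applied to the functions $f_\theta(x)-f_{\theta'}(x)$ on $\Theta\times\Theta$, the values at finitely many points $x$ determine $f_\theta$ within the family. The map that sends $\theta$ to these values has rank at most $d$. By Lemma \ref{lem:subanalytic}(b), our set of maps is a finite union of analytic families with parameter space $[0,1]^d$. Each has entropy at most $h$. Theorem \ref{thm:smooth}(i) and Lemma \ref{lem:compare} give
\[
S_N(k,\eps)\le CN^d\,2^{k(dh+\eta)}
\]
for large $k$ and all $N$. By \eqref{eq:shatter}, $\limsup_kV_\gamma(k)/k\le dh$. Together with Lemma \ref{lem:compare}, we also get $H_N\le\min(N,d)h$.

\emph{Step 2: a horseshoe that persists.} For the lower bound, assume that $h>0$ and let $0<\eta<h/2$. Choose $\theta^*$ with $\htop(f_{\theta^*})>h-\eta$. By Lemma \ref{lem:horse}, for some large $q$ an interval $[\alpha_0,\beta_0]$ is subdivided into at least $2^{q(h-\eta)}$ pieces, and each piece contains points that $f_{\theta^*}^q$ sends to $\alpha_0$ and to $\beta_0$.

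Discard the first and last pieces. The others form an interval $[\alpha,\beta]\subset(\alpha_0,\beta_0)$. Group them into consecutive triples. In each triple, join a preimage of $\alpha_0$ in the first piece to a preimage of $\beta_0$ in the second piece. If $q$ is large enough, this gives disjoint closed intervals
\[
J_0<J_1<\dots<J_{s-1}\quad\text{in }[\alpha,\beta],\qquad s=2^b,\quad b\ge q(h-2\eta),
\]
with $b$ an integer. For every $\theta$ near $\theta^*$, the map $g_\theta=f_\theta^q$ sends the left endpoint of each $J_a$ below $\alpha$ and its right endpoint above $\beta$.

By the definition of $d$, there are $d$ coordinates $\theta_i$ and $d$ points $z_j\in I$ for which $\det\bigl(\partial f_\theta(z_j)/\partial\theta_i\bigr)$ is not identically zero. Being analytic, it is nonzero on a dense open set. By the inverse function theorem, there is a $d$-dimensional cube $Q\subset\Theta$, as close to $\theta^*$ as we wish, on which $\theta\mapsto f_\theta$ is injective. Fix such a cube on which the endpoint conditions hold.

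\emph{Step 3: a continuous coding.} We use the usual semiconjugacy to a map of constant slope; compare \cite{MT88}. Consider the complete metric space of continuous functions $\phi:Q\times I\to I$ that equal $0$ for $x\le\alpha$ and $1$ for $x\ge\beta$. Define
\[
(\mathcal T\phi)(\theta,x)=
\begin{cases}
\bigl(a+\phi(\theta,g_\theta(x))\bigr)/s&\text{if }x\in J_a,\\
a/s&\text{if $x\notin\bigcup_jJ_j$ and exactly $a$ of the $J_j$ precede $x$.}
\end{cases}
\]
The endpoint conditions show that $\mathcal T$ maps the space to itself. It contracts the supremum distance by the factor $1/s$. Let $\phi$ be its fixed point.

If $\phi(\theta,x)$ is irrational, with base $s$ expansion $0.a_0a_1a_2\ldots$, then $x\in J_{a_0}$ and $\phi(\theta,g_\theta(x))=0.a_1a_2\ldots$. By induction,
\begin{equation}\label{eq:digits}
g_\theta^j(x)\in J_{a_j}\qquad\text{for all }j\ge0.
\end{equation}

\emph{Step 4: the coding detects every change of parameter.} Let $\Psi$ be the map on $Q$ with the countably many coordinates
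\[
\Psi_{x,e}(\theta)=\phi\bigl(\theta,f_\theta^e(x)\bigr),\qquad x\in I\cap\mathbb Q,\quad e\in\{0,1\}.
\]
We verify the hypothesis of Lemma \ref{lem:light}. Suppose that $\Psi$ is constant on a connected set $\Gamma$ containing two points $\theta\ne\theta'$. By continuity in $x$, the function $\varphi=\phi(\xi,\cdot)$ is the same for all $\xi\in\Gamma$, and so is $\varphi\circ f_\xi$.

Since $f_\theta$ and $f_{\theta'}$ are distinct and analytic, they differ at all but finitely many $x$. For each such $x$, the set $\{f_\xi(x):\xi\in\Gamma\}$ is an interval of positive length on which $\varphi$ is constant. A function has only countably many values that it takes on a whole interval. Hence $\varphi\circ f_\theta$ has countable range. But $f_\theta(I)\supset g_\theta(I)\supset[\alpha,\beta]$, so this range is $[0,1]$, a contradiction.

\emph{Step 5: shattering.} By Lemma \ref{lem:light}, there are pairs $(x_i,e_i)$, $i\le d$, such that the image of $(\Psi_{x_i,e_i})_{i\le d}$ has nonempty interior. It therefore contains all vectors whose coordinates begin with certain $j_0$ digits in base $s$. Put $j_1=\lfloor(k-1)/q\rfloor$. Any finite string of digits extends to an irrational number. So by \eqref{eq:digits}, for every array of digits $a_{ij}$ there is $\theta\in Q$ with
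\[
f_\theta^{\,e_i+qj}(x_i)\in J_{a_{ij}}\qquad(1\le i\le d,\ \ j_0\le j<j_1).
\]
All these times are less than $k$.

Let $2\gamma$ be the smallest distance between two of the intervals $J_a$. For $1\le\nu\le b$, there is a $1$-Lipschitz function $\rho_\nu$ that equals $\gamma$ or $-\gamma$ on $J_a$, according to the $\nu$-th binary digit of $a$. The $db(j_1-j_0)$ queries $(x_i,\,e_i+qj,\,\rho_\nu)$ are $\gamma$-shattered. Hence
\[
\liminf_{k\to\infty}\frac{V_\gamma(k)}k\ge\frac{db}q\ge d(h-2\eta).
\]
Using $\min(N,d)$ of the points $x_i$, we also get $S_N(k,\gamma)\ge s^{\min(N,d)(j_1-j_0)}$. Letting $\eta\to0$ proves both statements.
\end{proof}

\subsection{Examples}

First, consider the logistic maps $f_\beta(x)=\beta x(1-x)$ with $\beta\in[\beta_0,\beta_1]\subset[0,4]$ and $\beta_0<\beta_1$. Here $d=1$, and the entropy is nondecreasing in $\beta$ \cite{MT88}. So the rate in Theorem \ref{thm:exact} is $\htop(f_{\beta_1})$. It equals $1$ for $\beta_1=4$. It equals $0$ for $\beta_1=3.5$, although the repelling fixed point $1-1/\beta$ makes $\partial_\beta f_\beta^k$ exponentially large. Exploding gradients alone therefore do not force linear growth.

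Next, consider gradient descent $F(\theta,x)=x-\nabla_x\ell(\theta,x)$ for a smooth loss $\ell$, which need not be convex. Suppose that $F(\theta,\cdot)$ preserves $X$ and that the eigenvalues of $\nabla_x^2\ell$ are less than $2$. Then $\ell$ decreases strictly at every point that is not fixed. All invariant measures are carried by fixed points, so $h=0$ by the variational principle. By Theorem \ref{thm:smooth}, $k$ unrolled steps have fat-shattering dimension $o(k)$.

The last two examples explain the form of Theorem \ref{thm:smooth}. Run $n$ logistic maps side by side, each with its own parameter in $[3,4]$. Then $p=h=n$, but $H_p=n$. So in higher dimensions the rate $H_p$ can be much smaller than $ph$.

Finally, smoothness cannot be dropped. Let $T(x)=\max(0,1-|2x-1|)$ be the full tent map, and consider the ReLU map of the unit square
\[
F(r,y)=\Bigl(\min(2r,1),\ \max\bigl(0,\min(4y,\,4r-4y,\,2-2r)\bigr)\Bigr).
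\]
Every orbit reaches $(0,0)$ or $(1,0)$, so $\htop(F)=0$. Take the initial state $(u_0,\theta u_0)$ with $\theta\in I$. For $u_0=2^{-j}$, the state at time $j$ is $(1,T^j(\theta))$. The map $T^2$ sends both $[0,\frac14]$ and $[\frac34,1]$ onto $I$. So the even values of $j$ give $V^0_{1/4}(k)\ge k/2$.

\section{Relationship between topological entropy and the VC dimension of ReLU networks}

The last example has no counterpart for iterated ReLU networks on the interval. Let $g_\theta:\R\to\R$ be the fully connected ReLU network with $l$ hidden layers of $m$ units. It has $W=(l-1)m(m+1)+3m+1$ weights and biases. As in \cite{BZL20}, put $f_\theta=\tau\circ g_\theta:I\to I$, where $\tau(x)=\min(1,\max(0,x))$. Define
\[
\mathcal C_k(H)=\bigl\{x\mapsto\mathbf 1[f_\theta^k(x)>1/2]\ :\ \theta\in\R^W,\ \htop(f_\theta)\le H\bigr\}.
\]

The set of weights is no longer compact. We therefore need a version of Lemma \ref{lem:laps} that is uniform in the map. Given a partition of $I$, the \emph{itinerary} of length $k$ of a point $x$ is the sequence of pieces that contain $x,f(x),\dots,f^{k-1}(x)$. The proof below uses the idea behind Hofbauer's Markov diagram \cite{Hof79}.

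\begin{lem}\label{lem:uniform}
For all $D$ and $\eta>0$ there is $C=C(D,\eta)$ with the following property. Let $f:I\to I$ be continuous, and monotone on each piece of a partition of $I$ into at most $D$ intervals or points. Then the number $N_k$ of itineraries of length $k$ satisfies $N_k\le C\,2^{k(\htop(f)+\eta)}$.
\end{lem}

\begin{proof}
Write $h_f=\htop(f)$. We can partition $I$ into at most $D\,c(f^j)$ intervals on which the piece containing $f^j(x)$ is constant. So $N_k\le D\sum_{j<k}c(f^j)$, and Lemma \ref{lem:laps} gives $\limsup_k\frac1k\log N_k\le h_f$.

For an itinerary $w_0w_1\cdots$, put $K_0=w_0$ and $K_{j+1}=f(K_j)\cap w_{j+1}$. Thus $K_j$ is the interval of possible positions at time $j$. Call the position $j$ \emph{full} if $K_j=w_j$. Since $f(K_j)$ is an interval, at most two choices of $w_{j+1}$ give a position that is not full.

A \emph{loop} of length $s$ at a piece $a$ is an itinerary $w_0\cdots w_s$ with $w_0=w_s=a$ whose last position is full. Loops at $a$ can be concatenated freely. If there are $P$ of length $s$, then $P^j\le N_{sj+1}$ for all $j$. Hence $P\le2^{sh_f}$.

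Now parse an itinerary of length $k$ in rounds. Position $0$ is full. Move to the last full position with the same letter; this traverses a loop, possibly of length zero. Continue through the positions that are not full, and start a new round at the next full position. Different rounds begin with different letters, so there are at most $D$ rounds. A round is specified by its letter, two lengths, a loop, and one binary choice for each position after the loop. Therefore
\[
N_k\le D\,(Dk^2)^D\,2^{k\max(1,h_f)}.
\]

Finally, fix an integer $q>1/\eta$. The points with a given itinerary of length $q$ form an interval on which $f^q$ is monotone. Apply the last estimate to $f^q$ and to this partition, which has at most $D^q$ pieces. Since $\htop(f^q)=qh_f$, we get $N_{qk}\le\pi(k)\,2^{qk(h_f+1/q)}$ for a polynomial $\pi$ that depends only on $D$ and $q$. The lemma follows because $N_k$ is nondecreasing.
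\end{proof}

\begin{thm}\label{thm:relu}
For all $l,m\ge1$ and $H\ge0$,
\[
\limsup_{k\to\infty}\frac{\VC(\mathcal C_k(H))}k\le WH.
\]
There are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$ and $0<H\le l\log m$,
\[
\liminf_{k\to\infty}\frac{\VC(\mathcal C_k(H))}k\ge c\,WH.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} One evaluation of $f_\theta$ makes $ml+2$ sign tests, including two for $\tau$. Call their outcome the \emph{pattern} of $x$. For fixed $\theta$, the points with a given pattern form an interval on which $f_\theta$ is affine. We write itineraries as words over the finite alphabet of patterns, which does not depend on $\theta$.

By Lemma \ref{lem:uniform}, there is one $q$ such that every $f_\theta$ of entropy at most $H$ has a set $L_\theta$ of at most $2^{q(H+2\eta)}$ itineraries of length $q$. There are only finitely many possible sets $L_\theta$. An itinerary of length $k$ is a prefix of a concatenation of $\lceil k/q\rceil$ words from one of them. So the set $\mathcal L_k$ of all itineraries of length $k$, over all $x$ and all these $\theta$, has at most $C2^{k(H+2\eta)}$ elements.

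Take $N$ points of $I$. For each point and each $w\in\mathcal L_k$, run the network for $k$ steps with the outcomes of all tests fixed according to $w$. The tested quantities, and the final output minus $1/2$, are $(ml+2)k+1$ polynomials in $\theta$ of degree at most $(l+1)k$. Their signs tell us whether $w$ is the true itinerary and, if so, give the label. If the points are shattered, Lemma \ref{lem:algebraic}(b) gives
\[
2^N\le\bigl(CNk^2\,2^{k(H+2\eta)}\bigr)^W.
\]
Hence $N\le Wk(H+2\eta)+O(\log k)$.

\emph{Lower bound.} As in \cite{KS98,BHLM19}, we store the labels in the digits of the weights. Here we must read them with a scalar state, and without creating additional entropy.

Suppose first that $H\ge1$. Put $b=\min\bigl(\lfloor H\rfloor,\,l\lfloor\log(m/4)\rfloor\bigr)$, so that $H/2\le b\le H$ for large $m$. With $c_0$ from Lemma \ref{lem:spline}, put
\[
P=\lfloor c_0W/4\rfloor,\qquad L=P(2b+1),\qquad A=2L+3,\qquad v_i=-i(2b+1).
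\]
For $y_1,\dots,y_P\in I$, define a map $f$ of $[-A,A+1]$ by
\[
f(x)=
\begin{cases}
2x+A&\text{on }[-A,-L-2],\\
x-v_i+y_i&\text{on }[v_i,v_i+2b],\quad1\le i\le P,\\
T^b(x)&\text{on }[0,1],\\
2\nu-2+T(x-2\nu)&\text{on }[2\nu,2\nu+1],\quad1\le\nu<b.
\end{cases}
\]
Interpolate linearly in the gaps, and let $f$ be constant on $[2b-1,A+1]$.

The map $f$ moves every point of $(-A,0)$ into $[0,A+1]$ in finitely many steps. It satisfies $0\le f(x)\le x-1$ for $x\ge1$. So every orbit except the fixed point $-A$ ends in the invariant interval $[0,1]$. By the variational principle, $\htop(f)=\htop(T^b)=b\le H$.

The function $T^b$ vanishes outside $[0,1]$. It is computed by $l$ layers of width $\lfloor m/2\rfloor$, since one layer with $2^a+1$ units computes $T^a$. The difference $f-T^b$ has at most $2P+3b\le c_0W$ breakpoints, for large $m$. By Lemma \ref{lem:spline}, it is computed by the other half of the network. Conjugate $f$ by the increasing affine map from $[-A,A+1]$ onto $I$, which fixes $1/2$. The result is one of the maps $f_\theta$.

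For $1\le i\le P$, $0\le\nu<b$ and $0\le j\le k-b$, let $x_{i\nu j}$ be the point that reaches $v_i+2\nu$ after $k-1-\nu-j$ steps of the first branch. It exists because this branch maps onto $[-A,-1]$, and it does not depend on $y_1,\dots,y_P$. One more step leads to $2\nu+y_i$. Another $\nu$ steps lead to $T^\nu(y_i)$. Therefore
\[
f^k(x_{i\nu j})=T^{\nu+bj}(y_i).
\]
The exponents $\nu+bj$ are distinct, and the orbits of $T$ realize every finite sequence of sides of $1/2$. So these $Pb(k-b+1)$ points are shattered.

If $H<1$, choose an integer $a\ge1$ with $H/2<2^{-a}\le H$, and put $\alpha=2^{2^{-a}}$. Use the same construction with $b=1$, replacing $T$ on $[0,1]$ by the tent map $t_\alpha=\frac\alpha2T$. Its entropy is $\log\alpha=2^{-a}$ \cite{MS80}. For $1<\lambda\le\sqrt2$, the map $t_\lambda^2$ on $[\frac1{1+\lambda},\frac\lambda{1+\lambda}]$ is affinely conjugate to $t_{\lambda^2}$. Repeating this $a$ times, we see that $t_\alpha^{2^a}$ is affinely conjugate to $T$ on an interval centered at $1/2$. So the points $x_{i0j}$ with $j$ divisible by $2^a$ are shattered. There are at least $PkH/2$ of them.
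\end{proof}

Every network of this architecture has entropy $O(l\log m)$ \cite{BZL20}. So for $m\ge m_0$, the VC dimension of the $k$-th iterates of the whole architecture grows at a rate of exact order $Wl\log m$. The weights of zero entropy contribute only $o(k)$, however large they are.

\section{Conclusion}

We have shown that topological entropy measures the statistical price of reusing weights. For analytic networks on the interval, each independent parameter contributes exactly $h$ to the fat-shattering dimension at each step, in the limit of small margin. For smooth recurrent networks in any dimension, the packing numbers grow at the entropy of $p$ copies, and the fat-shattering dimension is sublinear exactly when this entropy vanishes. For ReLU networks on the interval, a bound on the entropy gives a bound on the VC dimension that is sharp up to an absolute constant.

Our results concern a fixed architecture as $k\to\infty$, and we give no explicit bound on the terms $o(k)$. The exact constant in Theorem \ref{thm:exact} lets a query choose its time and its readout. It would be interesting to determine the constant when only the last iterate is observed, and to extend the formula to piecewise polynomial units.

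\appendix
\section{Results used from the literature}\label{app}

\begin{lem}[Yomdin--Gromov; \cite{Yom87}, {\cite[Section 3]{Gro87}}]\label{lem:yomdin}
For all $p,n,r\ge1$ there is $K\ge1$ with the following property. Let $g:[0,1]^p\to\R^n$ be $C^r$ with $\|D^rg\|\le M$, where $M\ge1$, and let $B\subset\R^n$ have diameter at most $1$. Then $g^{-1}(B)$ is covered by the images of at most $KM^{p/r}$ maps $\psi:[0,1]^p\to[0,1]^p$ of class $C^r$ such that $\|D^s\psi\|\le1$ and $\|D^s(g\circ\psi)\|\le1$ for $1\le s\le r$.
\end{lem}

\begin{lem}\label{lem:algebraic}
Consider real polynomials of degree at most $D$ in $p$ variables.
\begin{enumerate}
\item[(a)] The common zero set of any number of them has at most $D(2D-1)^{p-1}$ connected components \cite{Mil64}.
\item[(b)] Any $M\ge p$ of them take at most $(8eDM/p)^p$ sign vectors in $\{-,0,+\}^M$ \cite{War68,GJ95}.
\end{enumerate}
\end{lem}

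\begin{lem}[\cite{MV03}]\label{lem:mv}
There are absolute constants $K,c>0$ with the following property. Let $0<t<1$, and consider a class of functions bounded by $1$ whose fat-shattering dimension at margin $ct$ is $v$. For every probability measure $\mu$, a subset of the class that is $t$-separated in $L^2(\mu)$ has at most $(2/t)^{Kv}$ elements.
\end{lem}

\begin{lem}[{\cite[Chapters III, IV and VI]{HW41}}]\label{lem:dim}
Let $\dim$ denote topological dimension.
\begin{enumerate}
\item[(a)] A subset of $\R^\N$ whose points have at most $j$ rational coordinates has dimension at most $j$.
\item[(b)] If a continuous map from $[0,1]^d$ to a metric space has totally disconnected fibers, then its image has dimension at least $d$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:subanalytic}
Let $B$ be a compact box. Analytic means real analytic near the domain.
\begin{enumerate}
\item[(a)] The common zero set in $B$ of any collection of analytic functions is the common zero set of finitely many of them.
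\item[(b)] If $E:B\to\R^M$ is analytic and has rank at most $d$ everywhere, then there are finitely many analytic maps $\chi_i:[0,1]^d\to B$ with $E(B)=\bigcup_iE(\chi_i([0,1]^d))$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) holds because the ring of analytic functions on $B$ is Noetherian \cite{Fri67}. In (b), the subanalytic set $E(B)$ has dimension at most $d$. By definable choice \cite[Chapter 6]{vdD98}, some subanalytic set $\Sigma\subset B$ is mapped bijectively onto it. Its closure is compact, subanalytic and of dimension at most $d$. By the uniformization theorem \cite[Theorem 0.1]{BM88}, this closure is the analytic image of a compact analytic manifold of dimension at most $d$. Cover that manifold by finitely many closed coordinate cubes.
\end{proof}

\begin{lem}\label{lem:spline}
There is an absolute constant $c_0>0$ such that, for $m\ge16$, every continuous piecewise linear function on a compact interval with at most $c_0W$ breakpoints is computed by a ReLU network with $l$ hidden layers of width $\lfloor m/2\rfloor$.
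\end{lem}

\begin{proof}
For $l=1$ this is immediate. For $l\ge2$, use \cite[Theorem 3.1]{DDFHP22}: width $w\ge8$ and $2j$ hidden layers suffice for $j(w-2)\lfloor(w-2)/6\rfloor$ breakpoints. Take $w=\lfloor m/2\rfloor$ and $j=\lfloor l/2\rfloor$.
\end{proof}

\end{document}
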